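# Finite Algorithms for Exact and Perturbed Solutions of Infinite Dimensional Optimization Problems with Multiple Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $(P)$ of minimizing a continuous cost over a compact set of functions, when $(P)$ is accessible only through a convergent sequence of problems $(P_n)$ with known error bounds $a_n\to0$. Schochetman and Smith gave a finite algorithm for the case of a unique optimum, nested feasible regions and increasing costs. We work without these three hypotheses. We first give a stopping rule for $(P)$ that stops, on each instance, as early as any deterministic rule that is valid for all data obeying the error bounds. No such rule stops on every problem. Our main algorithm applies to every problem whose bounds $a_n\downarrow0$ remain valid under Lipschitz changes of cost with constant at most $\Lambda$. Given tolerances $\delta_n\downarrow 0$ with $J=\sum_n(a_n-a_{n+1})/\delta_n\le\Lambda/4$, it produces at each stage $n$ a point within $\delta_n$ of one fixed feasible solution. This solution is optimal after a change of cost with Lipschitz constant at most $4J$. The change is zero whenever the tolerances can be certified for $(P)$ itself. The bound is best possible in the worst case up to a factor of 8, and if $J=\infty$, even randomized algorithms can be made to fail almost surely. For Hilbert distances and linear changes of cost, we find the corresponding necessary and sufficient summability conditions, both for convex and for general problems. We apply the results to nonconvex production control under a long-run capacity condition.

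**Keywords:** infinite horizon optimization, stopping rule, degeneracy, variational principle, production control

**AMS subject classification:** primary 90C48; secondary 49J45, 90B30

## 1. Introduction

This paper concerns the problem

$$\min_{x\in X}c(x),\qquad (P)$$

in which $X$ is a closed subset of a compact function space $Y$ and $c$ is continuous. Neither $X$ nor $c$ is given outright. We are shown, one at a time, problems

$$\min_{x\in X_n}c_n(x),\qquad (P_n)$$

with $X_n\to X$ and $c_n\to c$, together with bounds $a_n\to0$ on the error in optimal value. Typically $(P)$ has an infinite horizon and $(P_n)$ uses a forecast of $n$ periods. The aim is to locate a solution, to a guaranteed tolerance, after seeing finitely many of the $(P_n)$.

Schochetman and Smith [14, theorems 4.6 and 4.7] achieved this when $(P)$ has a unique optimum, the $X_n$ decrease and the $c_n$ increase. Their theorem gives no bound on the stopping index. For discrete decisions, ties have been handled by cost perturbation (Ryan and Bean [12]) and by tie-breaking under a reachability condition (Ryan et al. [13]). Lortz et al. [9] characterized the problems in which an optimal initial decision can be finitely detected, relative to a given family of forecasts. In compact metric spaces, a known modulus of regularity can replace uniqueness (Kohlenbach [7]), but in general optimizers are not computable (Lee et al. [8]).

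We ask what a finite algorithm can guarantee for an arbitrary problem, and how soon. Theorem 3.2 determines, for each instance, the first stage at which the error bounds certify a solution of $(P)$ to a given tolerance. It recovers the guarantee of [14] under weaker hypotheses, and it shows that any further progress requires more information or a change in the cost.

Our main result, theorem 4.3, bounds the change that is needed. Suppose that the error bounds are non-increasing and remain valid when any function with Lipschitz constant at most $\Lambda$ is added to the cost. Given a schedule of tolerances $\delta_n\downarrow0$, we must announce $x_n$ at stage $n$ so that *one* perturbed problem, with the original feasible region, has an optimum within $\delta_n$ of $x_n$ for *all* $n$. Whether this is possible is decided by the series

$$J=\sum_{n}\frac{a_n-a_{n+1}}{\delta_n},\qquad K=\sum_n\frac{a_n-a_{n+1}}{\delta_n^2},\qquad L=\sum_n\frac{a_n^2-a_{n+1}^2}{\delta_n^2}.\tag{1.1}$$

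We attain the following bounds, provided that they do not exceed $\Lambda$. Here $R$ bounds the Hilbert norm on $Y$.

| Problems | Distance | Perturbation | Bound on its Lipschitz constant |
|---|---|---|---|
| all | any continuous pseudometric | Lipschitz | $4J$ |
| convex | any continuous seminorm | linear | $4J$ |
| all | Hilbert | linear | $10RK$ |
| convex | Hilbert | linear | $5\sqrt L$ |

In each row, convergence of the series is also necessary for a deterministic algorithm to meet the schedule on the whole class with any fixed bound on the perturbation. In the first two rows, the perturbation is zero on every instance for which the schedule can be certified exactly. Like [14], we count the solution of an auxiliary problem built from finitely many $(P_n)$ as one step. We make no claim about the cost of such a step.

The existence of small perturbations with good minimizers is classical; see Brøndsted and Rockafellar [5], Ekeland [6] and Stegall [15]. Our device of accumulating penalties centered at successive near-minimizers is that of Borwein and Preiss [3]. In convex optimization it is known as recursive regularization (Allen-Zhu [1]).

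Three recent results are closer to our question. Topalova and Zlateva [16] perturb all terms of a convergent sequence of functions at once, by a Baire category argument that gives no rate. Bridges [4] proves a constructive Ekeland principle with an additive error in the variational inequality. Ota [10], sharpening Block et al. [2], bounds the mean square diameter of the set of near-optima after a Gaussian perturbation, in terms of Gaussian width. Our bounds are deterministic, hold at all stages simultaneously and involve neither width nor dimension. To our knowledge, the characterizations of the attainable schedules are new.

Section 2 sets out the model and proves a uniform form of value convergence. Section 3 treats exact solutions. Section 4 contains the main algorithm, and section 5 adapts it to linear perturbations. The lower bounds are proved in section 6. Section 7 treats production control.

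## 2. Problem formulation and uniform value convergence

Let $T$ be a locally compact, $\sigma$-compact Hausdorff space and $(A,d)$ a metric space. Let $Y$ be a non-empty compact subset of $C(T,A)$ in the topology of uniform convergence on compact sets, which is metrizable. The strategy spaces of [14] are of this kind. We measure error by a continuous pseudometric $\rho$ on $Y$.

**Example 2.1** (Distances). For non-empty compact $Q\subseteq T$, we may take $\rho=d_Q$, where $d_Q(x,y)=\max_{t\in Q}d(x(t),y(t))$. To treat all $Q$ at once, choose compact sets $Q_j$ such that every compact subset of $T$ lies in one of them, and use the metric

$$\rho=\max_{j\ge1}2^{-j}\min\{1,d_{Q_j}\}.\tag{2.1}$$

Throughout, $X$ and $X_n$ are non-empty closed subsets of $Y$ with $X_n\to X$ in the sense of Kuratowski, and $c$ and $c_n$ are continuous on $Y$ with $c_n\to c$ uniformly. We write $c^*,c_n^*$ for the optimal values and $X^*,X_n^*$ for the optimal sets. For continuous $h$, let $(P+h)$ be the problem with cost $c+h$ on $X$, and put

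$$v(h)=\min_X(c+h),\qquad v_n(h)=\min_{X_n}(c_n+h).$$

We call $h$ *$\lambda$-Lipschitz* if $|h(x)-h(y)|\le\lambda\rho(x,y)$ on $Y$. Fix $\Lambda>0$, and let $\mathrm{Lip}_\Lambda$ be the set of $\Lambda$-Lipschitz functions.

**Lemma 2.2** (Uniform value convergence). The numbers $e_n=\sup\{|v_n(h)-v(h)|:h\in\mathrm{Lip}_\Lambda\}$ tend to zero.

*Proof.* Fix a metric for the topology of $Y$. By compactness, the Hausdorff distance $\eta_n$ between $X_n$ and $X$ tends to zero. Replacing a minimizer in either set by a nearest point of the other gives

$$e_n\le\|c_n-c\|_\infty+\sup\{|c(x)-c(y)|+\Lambda\rho(x,y):\operatorname{dist}(x,y)\le\eta_n\}.$$

The right side tends to zero by uniform continuity. □

An algorithm needs known bounds on these errors. We suppose that positive numbers $a_n\to0$ are supplied, and we use (1) below together with either (2) or the stronger (2′).

**Assumptions.** For every $n$:

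(1) $v_n(h)\le v(h)$ for all $h\in\mathrm{Lip}_\Lambda$.

(2) $c^*<c_n^*+a_n$.

(2′) $v(h)<v_n(h)+a_n$ for all $h\in\mathrm{Lip}_\Lambda$, and $a_{n+1}\le a_n$.

**Example 2.3** (Monotone approximation). In [14, section 4], $X_j\subseteq X_n$ and $c_j\ge c_n$ on $X_j$ for $j\ge n$, and bounds $\bar a_n\ge c^*-c_n^*$ tending to zero are given. We may take them to be positive. Then $X\subseteq X_n$ and $c\ge c_n$ on $X$, so (1) holds for every $\Lambda$. Also (2) holds with $a_n=2\bar a_n$.

**Example 2.4** (Two-sided bounds). If $e_n\le b_n$ for known positive $b_n\downarrow0$, subtract the constant $b_n$ from $c_n$. Then (1) and (2′) hold with $a_n=3b_n$. By lemma 2.2, such $b_n$ always exist, so the assumptions ask only that they be known. When $X_n=X$, it suffices that $b_n\ge\|c_n-c\|_\infty$.

An *instance* is a problem together with its approximating sequence. An *algorithm* may know $Y,\rho,\Lambda$ and all the error bounds and tolerances. Beyond this, its action at stage $n$ depends only on $(X_j,c_j)$ for $j\le n$. Algorithms are deterministic unless we say otherwise.

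We remove the constraints by means of the Pasch–Hausdorff envelopes (see Rockafellar and Wets [11, chapter 9]):

$$g(y)=\min_{x\in X}\{c(x)+\Lambda\rho(x,y)\},\qquad g_n(y)=\min_{x\in X_n}\{c_n(x)+\Lambda\rho(x,y)\}.$$

**Lemma 2.5.** We have $g\in\mathrm{Lip}_\Lambda$, $g\le c$ on $X$, and $\min_Y(g+h)=v(h)$ for $h\in\mathrm{Lip}_\Lambda$. Moreover, $g(y)=c^*$ if and only if $\rho(y,X^*)=0$. The analogous statements hold for $g_n$. Assumption (1) is equivalent to $g_n\le g$, and the strict inequality in (2′) is equivalent to $g<g_n+a_n$ on $Y$.

*Proof.* The first two statements, and the description of the points where $g=c^*$, follow from the definition. If $h\in\mathrm{Lip}_\Lambda$, then $\min_y\{\Lambda\rho(x,y)+h(y)\}=h(x)$, so interchanging the two minimizations gives $\min_Y(g+h)=v(h)$. This identity shows that the pointwise inequalities imply those in the assumptions. For the converse, take $h=\Lambda\rho(\cdot,y)$. □

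## 3. An optimal Stopping Rule for exact solutions

Assume (1) and (2). As in branch and bound, we discard a point once its lower bound reaches the best available upper bound. Put

$$l_n=\max_{j\le n}g_j,\qquad u_n=\min_{j\le n}(c_j^*+a_j),\qquad S_n=\{y\in Y:l_n(y)<u_n\}.$$

For non-empty $S\subseteq Y$, let $\operatorname{rad}S=\min_{y\in Y}\sup_{x\in S}\rho(x,y)$. A minimizing $y$ is a *center* of $S$.

**Lemma 3.1.** The sets $S_n$ decrease and contain $X^*$, and $\operatorname{rad}S_n\downarrow\operatorname{rad}X^*$.

*Proof.* The sets decrease by definition, and on $X^*$ we have $l_n\le g=c^*<u_n$. If $y_n\in S_n$, then

$$g(y_n)\le g_n(y_n)+e_n<c^*+a_n+e_n.$$

By lemmas 2.2 and 2.5, every accumulation point of $\{y_n\}$ is at $\rho$-distance zero from $X^*$. Compactness gives $\sup_{y\in S_n}\rho(y,X^*)\to0$, and the last assertion follows from the triangle inequality. □

**Stopping Rule.** Given $\delta>0$, stop at the first $n$ with $\operatorname{rad}S_n\le\delta$, and return a center of $S_n$.

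**Theorem 3.2.** Assume (1) and (2).

(i) If the rule stops, its output is within $\delta$ of every optimal solution.

(ii) The rule stops if $\operatorname{rad}X^*<\delta$, and does not stop if $\operatorname{rad}X^*>\delta$.

(iii) Let $\mathcal C$ be the class of all instances satisfying (1) and (2), or the class of all those satisfying (1) and (2′). Consider any algorithm whose output, whenever it stops on a member of $\mathcal C$, is within $\delta$ of some optimal solution. On every member of $\mathcal C$, the rule stops no later than this algorithm.

*Proof.* Parts (i) and (ii) follow from lemma 3.1. For (iii), suppose that the algorithm stops at $n$ with output $y$, and let $z\in S_n$. We construct a member of $\mathcal C$ with the same first $n$ approximating problems and with optimal set $\{x:\rho(x,z)=0\}$. This forces $\rho(y,z)\le\delta$, and hence $\operatorname{rad}S_n\le\delta$.

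The new problem has feasible region $Y$ and a cost $c'\in\mathrm{Lip}_\Lambda$, which is therefore its own envelope. It serves as its own approximation at all stages after $n$. For the first class, take

$$c'=l_n(z)+\Lambda\rho(\cdot,z).$$

Then $c'\ge l_n$, because $l_n\in\mathrm{Lip}_\Lambda$, and $\min c'=l_n(z)<u_n$. Thus (1) and (2) hold.

For the second class, let $U=\min_{j\le n}(g_j+a_j)$. Then $U>g\ge l_n$ on $Y$ and $\min U=u_n$. By compactness, there is $\eta>0$ with $U-\eta\ge l_n$ and $u_n-\eta>l_n(z)$. Take

$$c'=\min\{U-\eta,\ l_n(z)+\Lambda\rho(\cdot,z)\}.$$

Then $g_j\le c'<g_j+a_j$ for $j\le n$, so (1) and (2′) hold. In both cases the optimal set is as required. □

The rule of [14] stops at $n$ when a chosen non-empty closed set $\mathcal A_n^*\subseteq X_n^*$ has $d_Q$-diameter less than $\delta/3$, and every $x\in X_n$ with $d_Q(x,\mathcal A_n^*)\ge\delta/3$ has $c_n(x)>c_n^*+2\bar a_n$.

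**Proposition 3.3.** In example 2.3, take $\rho=d_Q$ and $\Lambda\ge3\sup_na_n/\delta$. Then our rule stops no later than that of [14]. Moreover, $X_k^*\subseteq S_n$ whenever $k\ge n$.

*Proof.* Suppose that the rule of [14] stops at $n$, and let $y\in S_n$. There is $x\in X_n$ with $c_n(x)+\Lambda\rho(x,y)<c_n^*+2\bar a_n$. Hence $\rho(x,y)<\delta/3$ and $\rho(x,\mathcal A_n^*)<\delta/3$. So $y$ is within $\delta$ of every point of $\mathcal A_n^*$, and $\operatorname{rad}S_n\le\delta$.

For the second assertion, if $x\in X_k^*$ and $j\le n\le k$, then $g_j(x)\le c_j(x)\le c_k^*\le c^*<u_n$. □

Consequently, if $X^*=\{x^*\}$, our rule with tolerance $\delta/3$ finds an index beyond which all approximating optima are within less than $\delta$ of $x^*$ on $Q$. This is the guarantee of [14, theorems 4.6 and 4.7].

## 4. A finite algorithm for problems with arbitrary ties

In this section and the next, we assume (1) and (2′). A *schedule* is a non-increasing sequence of positive numbers $\delta_n\to0$. The following algorithm has as parameters an exponent $q\in\{1,2\}$ and a continuous initial penalty $h_1$. Step 3 is optional, and is used only with $h_1=0$.

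**Anchoring Algorithm**

1. Set $n=1$, $h=h_1$ and $B=+\infty$.
2. Find a minimizer $y$ of $g_n+h$ over $Y$. If $g_n(y)+h(y)+a_n<B$, replace $B$ by this number and set $z=y$.
3. If $\operatorname{rad}S_j\le\delta_j$ for all $j\le n$, announce a center of $S_n$ as $x_n$, increase $n$ by one, and return to step 2.
4. Set $a=a_n$. As long as $a_n>a/2$, announce $x_n=z$ and increase $n$ by one.
5. Add $a\,\delta_{n-1}^{-q}\rho(\cdot,z)^q$ to $h$, and return to step 2.

When $h\in\mathrm{Lip}_\Lambda$, step 2 can be carried out by solving $(P_n+h)$, by lemma 2.5. Once step 4 has been reached, only one problem is solved each time the error bound halves.

If step 3 is used, let $m$ be the first index with $\operatorname{rad}S_m>\delta_m$, and let $m=\infty$ if there is none. If step 3 is omitted, let $m=1$. At the $k$-th execution of step 2, let $n_k$ be the index and $h_k$ the penalty, and let $z_k,B_k$ be the resulting values of $z,B$. Write $\alpha_k=a_{n_k}$. Then $n_k=k$ for $k\le m$, $\alpha_{k+1}\le\alpha_k/2$ for $k\ge m$, and

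$$h_{k+1}=h_k+w_k\rho(\cdot,z_k)^q,\qquad w_k=\begin{cases}0,&k<m,\\ \alpha_k/\delta_{n_{k+1}-1}^{\,q},&k\ge m.\end{cases}$$

The functions $F_k=g+h_k$ are non-decreasing in $k$, and the numbers $B_k$ are non-increasing. Define

$$V=\sup_k\min_YF_k,\qquad Z=\{x\in Y:F_k(x)\le V\text{ for all }k\}.$$

**Lemma 4.1.**

(i) $F_k(z_k)<B_k\le\min_YF_k+\alpha_k$ and $V<B_k$ for all $k$.

(ii) Every $x\in Z$ satisfies $\rho(x_n,x)\le\delta_n$ for all $n$.

(iii) If $\sum w_k<\infty$ and $h=\lim h_k$ belongs to $\mathrm{Lip}_\Lambda$, then $v(h)=V$ and every optimal solution of $(P+h)$ lies in $Z$.

*Proof.* (i) Step 2 ensures that

$$B_k\le\min_Y(g_{n_k}+h_k)+\alpha_k\le\min_YF_k+\alpha_k.$$

If $B$ is replaced at the $k$-th execution, as it is for $k=1$, then $F_k(z_k)<B_k$ because $g<g_{n_k}+\alpha_k$. Otherwise $z_k=z_{k-1}$. The newest penalty vanishes at this point, so by induction $F_k(z_k)=F_{k-1}(z_{k-1})<B_{k-1}=B_k$.

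By monotonicity, it follows that $V\le B_i$ for all $i$. If $B_i<B_k$ for some $i>k$, then $V<B_k$. If not, then $z_i=z_k$ and $F_i(z_k)=F_k(z_k)$ for all $i\ge k$, so $V\le F_k(z_k)<B_k$.

(ii) For $k\ge m$, part (i) gives

$$w_k\rho(x,z_k)^q=F_{k+1}(x)-F_k(x)\le V-\min_YF_k<\alpha_k.$$

Thus $\rho(x,z_k)<\delta_{n_{k+1}-1}\le\delta_n$ for $n_k\le n<n_{k+1}$, and $x_n=z_k$ for these $n$. For $n<m$, no penalty has been added, so $B_n=u_n$. Hence $l_n(x)\le g(x)\le V<u_n$, i.e., $x\in S_n$, and the test in step 3 gives $\rho(x_n,x)\le\delta_n$.

(iii) The convergence $h_k\uparrow h$ is uniform, so $V=\min_Y(g+h)=v(h)$. If $x$ is optimal for $(P+h)$, then $F_k(x)\le c(x)+h(x)=V$ for all $k$. □

**Lemma 4.2.** If $m<\infty$, then

$$\sum_kw_k\le4\sum_{n\ge m}\frac{a_n-a_{n+1}}{\delta_n^q},\qquad\sum_kw_k\alpha_k\le\frac{16}3\sum_{n\ge m}\frac{a_n^2-a_{n+1}^2}{\delta_n^q}.$$

*Proof.* Put $\Delta(s)=\delta_n$ for $a_{n+1}<s\le a_n$. The two series on the right are the integrals of $\Delta(s)^{-q}$ and $2s\Delta(s)^{-q}$ over $(0,a_m]$.

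Let $k\ge m$. Since $a_{n_{k+1}-1}>\alpha_k/2$, we have $\Delta(s)\le\delta_{n_{k+1}-1}$ on $I_k=(\alpha_k/4,\alpha_k/2]$. Therefore

$$w_k\le4\int_{I_k}\frac{ds}{\Delta(s)^q},\qquad w_k\alpha_k\le\frac{16}3\int_{I_k}\frac{2s\,ds}{\Delta(s)^q}.$$

The intervals $I_k$ are disjoint because $\alpha_{k+1}\le\alpha_k/2$. Summing over $k$ completes the proof. □

Let $J_m=\sum_{n\ge m}(a_n-a_{n+1})/\delta_n$ and $J_\infty=0$, so that $J_m\le J$.

**Theorem 4.3** (Main theorem). Assume (1) and (2′), and run the algorithm with $q=1$, $h_1=0$ and step 3. Suppose that $4J_m\le\Lambda$, as is the case for every instance if $4J\le\Lambda$. Then $h=\lim h_k$ has the following properties.

(i) It is $4J_m$-Lipschitz, and $0\le h\le4J_m\operatorname{diam}_\rho Y$.

(ii) Every optimal solution $x^\circ$ of $(P+h)$ satisfies $\rho(x_n,x^\circ)\le\delta_n$ for all $n$. In particular, $(P+h)$ has a unique optimum if $\rho$ is a metric.

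(iii) If $m=\infty$, then $h=0$ and $x^\circ\in X^*$. If $m<\infty$, then $c(x^\circ)<c^*+a_m$, and no algorithm as in theorem 3.2(iii), with tolerance $\delta_m$, stops on this instance by stage $m$.

*Proof.* We have $h=\sum_kw_k\rho(\cdot,z_k)$, and $\sum w_k\le4J_m$ by lemma 4.2. This gives (i). Since $h\in\mathrm{Lip}_\Lambda$, lemma 4.1 gives (ii).

If $m=\infty$, all weights vanish. Otherwise

$$c(x^\circ)\le v(h)=V<B_m=u_m\le c^*+a_m.$$

The last assertion follows from theorem 3.2(iii), since $\operatorname{rad}S_n\ge\operatorname{rad}S_m>\delta_m$ for $n\le m$. □

For an explicit schedule, put $\varphi(s)=s\log^2(e^2a_1/s)$. This function increases on $(0,a_1]$, so

$$\sum_n\frac{a_n-a_{n+1}}{\varphi(a_n)}\le\int_0^{a_1}\frac{ds}{\varphi(s)}=\frac12.\tag{4.1}$$

**Corollary 4.4.** Assume (1) and (2′) for the metric (2.1), and let $0<\varepsilon\le\Lambda$. The algorithm with schedule $\delta_n=2\varphi(a_n)/\varepsilon$ determines an $\varepsilon$-Lipschitz $h$ such that $(P+h)$ has a unique optimum $x^\circ$, and

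$$\rho(x_n,x^\circ)\le\frac{2a_n}{\varepsilon}\log^2\frac{e^2a_1}{a_n}\qquad\text{for all }n.$$

For any compact $Q$ and $\delta>0$, the point $x_n$ is within $\delta$ of $x^\circ$ on $Q$ from an index onward that depends only on $Q,\delta,\varepsilon$ and the error bounds.

*Proof.* By (4.1), $4J\le\varepsilon$, so theorem 4.3 applies. If $Q\subseteq Q_j$, any $n$ with $\delta_n<2^{-j}\min\{1,\delta\}$ will do. □

*Remark.* Let $Y$ consist of two points at distance 1, let $\delta<1/2$, and let $X_j=Y$ and $c_j=0$ for $j\le n$. Later costs can make either point the unique optimum. Hence no such bound on the index holds for $(P)$ itself, even under uniqueness. If only (2) is assumed, later constraints can make either point the only feasible one. Hence (2′) cannot be replaced by (2) in theorem 4.3.

## 5. Linear perturbations

In applications one prefers perturbations that merely change prices. We begin with convex problems. Observe that an optimum $x^\circ$ of $(P+h)$, with $h$ an $\varepsilon$-Lipschitz function, satisfies Ekeland's inequality

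$$c(x^\circ)\le c(x)+\varepsilon\rho(x,x^\circ),\qquad\forall x\in X.\tag{5.1}$$

**Proposition 5.1.** In theorem 4.3, suppose that $Y$ lies in a real vector space, that $\rho(x,y)=\|x-y\|$ for a seminorm, and that $X$ and $c|_X$ are convex. Then $x^\circ$ is optimal for $(P+\ell)$ for some linear $\ell$ with $|\ell|\le4J_m\|\cdot\|$.

*Proof.* We use the standard Hahn–Banach argument. With $\varepsilon=4J_m$, put

$$s(u)=\inf\{\varepsilon\|u+t(x-x^\circ)\|+t(c(x)-c(x^\circ)):t\ge0,\ x\in X\}.$$

By (5.1), $s(u)\ge-\varepsilon\|u\|$, and by convexity $s$ is sublinear. Choose a linear $\ell\le s$. Taking $t=0$ gives $|\ell|\le\varepsilon\|\cdot\|$. Taking $t=1$ and $u=x^\circ-x$ gives $\ell(x^\circ-x)\le c(x)-c(x^\circ)$. □

For the rest of this section, let $\Phi$ be a continuous map of $Y$ into a real Hilbert space $H$, with $\|\Phi y\|\le R$ on $Y$, and let $\rho(x,y)=\|\Phi x-\Phi y\|$. By a linear perturbation we mean $\ell_\xi(x)=\langle\xi,\Phi x\rangle$ with $\xi\in H$. Recall $K$ and $L$ from (1.1).

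**Theorem 5.2.** Assume (1), (2′) and $10RK\le\Lambda$. Run the algorithm with $q=2$ and $h_1=-5K\|\Phi(\cdot)\|^2$, omitting step 3. Then there are $\xi\in H$ with $\|\xi\|\le10RK$ and $x^\circ\in X$ such that $\rho(x_n,x^\circ)\le\delta_n$ for all $n$, and

$$c(x)+\ell_\xi(x)\ge c(x^\circ)+\ell_\xi(x^\circ)+K\rho(x,x^\circ)^2,\qquad\forall x\in X.$$

*Proof.* By lemma 4.2, $W=\sum w_k\le4K$. Put $\mu=5K-W\ge K$ and $\zeta=\sum w_k\Phi z_k$, so that $\|\zeta\|\le WR$. Expanding the squares in $h=\lim h_k$ gives

$$h(x)=-\mu\|\Phi x\|^2-2\langle\zeta,\Phi x\rangle+\text{constant}.$$

Its Lipschitz constant is at most $2\mu R+2WR=10RK\le\Lambda$. Let $x^\circ$ be optimal for $(P+h)$. By lemma 4.1, it satisfies the distance bounds.

Set $\xi=-2(\mu\Phi x^\circ+\zeta)$, so that $\|\xi\|\le10RK$. Then $h$ differs from $\ell_\xi-\mu\rho(\cdot,x^\circ)^2$ by a constant, and the optimality of $x^\circ$ gives the stated inequality. □

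For convex problems in this setting, the contributions of the stages add in squares. This permits schedules for which $J$ diverges.

**Theorem 5.3.** Assume (1), (2′) and $5\sqrt L\le\Lambda$. Suppose that $Y$, $X$ and $c|_X$ are convex and that $\Phi$ is affine. Run the algorithm with $q=2$ and $h_1=0$, omitting step 3. Then there are $\xi\in H$ with $\|\xi\|<5\sqrt L$ and an optimal solution $x^\circ$ of $(P+\ell_\xi)$ such that $\rho(x_n,x^\circ)\le\delta_n$ for all $n$.

*Proof.* The weights need not be summable, so we first fix $N$. Let $x=x^N$ minimize $F_{N+1}$ over $Y$, and put

$$\eta_j=\Phi x-\Phi z_j,\qquad \xi^N=2\sum_{j\le N}w_j\eta_j.$$

The function $g$ is convex, being a partial minimum of a jointly convex function. Comparing $x$ with $x+t(y-x)$ and letting $t\downarrow0$ gives

$$g(y)-g(x)\ge\langle\xi^N,\Phi x-\Phi y\rangle,\qquad\forall y\in Y.\tag{5.2}$$

Take $y=z_k$ with $k\le N$. Lemma 4.1(i) gives $F_k(z_k)\le F_k(x)+\alpha_k$, so

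$$\langle\xi^N,\eta_k\rangle\le g(z_k)-g(x)\le\alpha_k+\sum_{j<k}w_j\big(\|\eta_j\|^2-\|\eta_j-\eta_k\|^2\big)\le\alpha_k+2\sum_{j<k}w_j\langle\eta_j,\eta_k\rangle.$$

The terms with $j<k$ cancel, leaving $2\sum_{j=k}^Nw_j\langle\eta_j,\eta_k\rangle\le\alpha_k$. Multiply by $w_k$ and sum over $k\le N$. By lemma 4.2,

$$\Big\|\sum_{k\le N}w_k\eta_k\Big\|^2+\sum_{k\le N}w_k^2\|\eta_k\|^2\le\sum_{k\le N}w_k\alpha_k\le\frac{16}3L.$$

Hence $\|\xi^N\|^2\le64L/3$.

Along a subsequence, $x^N\to\bar x$ in $Y$ and $\xi^N\to\xi$ weakly, with $\|\xi\|^2\le64L/3<25L$. For $k\le N+1$ we have $F_k(x^N)\le F_{N+1}(x^N)\le V$, so $\bar x\in Z$. Since $\Phi x^N\to\Phi\bar x$ in norm, (5.2) passes to the limit. Thus $\bar x$ minimizes $g+\ell_\xi$.

Choose $x^\circ\in X$ with $g(\bar x)=c(x^\circ)+\Lambda\rho(x^\circ,\bar x)$. By lemma 2.5,

$$v(\ell_\xi)=g(\bar x)+\ell_\xi(\bar x)\ge c(x^\circ)+\ell_\xi(x^\circ)+(\Lambda-\|\xi\|)\rho(x^\circ,\bar x).$$

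As $\|\xi\|<\Lambda$, it follows that $x^\circ$ is optimal for $(P+\ell_\xi)$ and that $\rho(x^\circ,\bar x)=0$. Lemma 4.1(ii) completes the proof. □

## 6. Necessity of the summability conditions

Fix positive numbers $a_n\downarrow0$ and a schedule $\{\delta_n\}$. We say that an algorithm is *$\varepsilon$-correct* on an instance if some $x^\circ\in X$ satisfies (5.1) and $\rho(x_n,x^\circ)\le\delta_n$ for all $n$. Each guarantee in sections 4 and 5 implies this property, with $\varepsilon$ the stated bound on the perturbation.

Call an instance *simple* if $X_n=X=Y$, $c_n\uparrow c$ and $c-c_n<a_n$ on $Y$. Simple instances satisfy (1) and (2′) for every $\Lambda$. Those with a unique optimum also satisfy the hypotheses of [14, theorem 4.7].

**Theorem 6.1.**

(i) If $0\le\varepsilon<J/2$, there is a compact convex $Y$, with the supremum distance, on which every algorithm fails to be $\varepsilon$-correct for some simple instance with affine costs and a unique optimum.

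(ii) If $0\le\varepsilon<\sqrt L/8$, the same holds with a Hilbert norm distance.

(iii) If $J=\infty$ in (i), or $L=\infty$ in (ii), then $Y$ can be chosen so that every randomized algorithm has such an instance on which, with probability one, it is $\varepsilon$-correct for no $\varepsilon$.

*Proof.* Let $T=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. Choose $0<\theta<1$, a set $I\subseteq\mathbb N$, and numbers $\beta_j>0$ for $j\in I$, such that

$$\sum_{j\in I,\ j\ge n}\beta_j\le a_n,\qquad\forall n.\tag{6.1}$$

Let $Y$ consist of the real functions on $T$ that vanish off $I$ and satisfy $|y(j)|\le\delta_j/\theta$ on $I$. It is compact in $C(T,\mathbb R)$ because $\delta_j\to0$. For signs $\sigma_j=\pm1$, put

$$c(y)=\sum_{j\in I}\frac{\theta\beta_j}2\Big(1+\frac{\sigma_j\theta\,y(j)}{\delta_j}\Big),$$

and let $c_n$ be the sum of the terms with $j<n$. The $j$-th term lies in $[0,\theta\beta_j]$, so the instance is simple. The optimum is unique, because the slope in each coordinate $j\in I$ has absolute value $t_j=\theta^2\beta_j/(2\delta_j)>0$.

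Call $j\in I$ *bad* if $\sigma_j$ equals the sign of $x_j(j)$, where zero is given the sign $+1$. Suppose that $x^\circ$ witnesses $\varepsilon$-correctness, for the supremum distance or the $\ell^2$ distance. For bad $j$ we have $\sigma_jx^\circ(j)\ge-\delta_j>-\delta_j/\theta$. Hence any finitely many bad coordinates of $x^\circ$ can be moved slightly in the directions $-\sigma_j$ without leaving $Y$. Move them by equal amounts for the first distance, and in proportion to $t_j$ for the second. Then (5.1) gives, respectively,

$$\varepsilon\ge\sum_{j\text{ bad}}t_j,\qquad\varepsilon^2\ge\sum_{j\text{ bad}}t_j^2.\tag{6.2}$$

The announcement $x_j$ depends only on the signs with index less than $j$. Against a deterministic algorithm, we can therefore choose the signs recursively so that every $j\in I$ is bad.

For (i), take $\beta_j=a_j-a_{j+1}$ and let $I$ be the set where this is positive. Then $\sum t_j=\theta^2J/2$, which exceeds $\varepsilon$ for $\theta$ near 1.

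For (ii), let $n_k$ and $\alpha_k$ be as in section 4 with $m=1$; they depend only on $\{a_n\}$. Put $j_k=n_{k+1}-1$ and $\beta_{j_k}=\alpha_k/4$. Any $I\subseteq\{j_1,j_2,\dots\}$ satisfies (6.1), since $\sum_{i\ge k}\alpha_i/4\le\alpha_k/2<a_n$ for $n_k\le n\le j_k$. Grouping the terms of $L$ gives $L\le\sum_k\alpha_k^2/\delta_{j_k}^2$, and so

$$\sum_kt_{j_k}^2\ge\theta^4L/64.$$

A large finite $I$, with $\theta$ near 1, now contradicts (6.2).

For (iii), use the set $I$ of part (i) when $J=\infty$. When $L=\infty$, take $I=\{j_k:\delta_{j_k}^2\le\alpha_k\}$. Then $\sum_I\delta_j^2<\infty$, so the $\ell^2$ distance is continuous on $Y$. The omitted terms $\alpha_k^2/\delta_{j_k}^2$ are less than $\alpha_k$ and hence summable, so $\sum_It_j^2=\infty$.

Now choose the signs independently and uniformly, independently of the algorithm's random seed. Given the seed and the earlier signs, each index is bad with probability $1/2$. These events are therefore independent. If $s_j\ge0$ and $\sum_Is_j=\infty$, then

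$$\mathbb E\exp\Big(-\sum_{j\text{ bad}}s_j\Big)=\prod_{j\in I}\frac{1+e^{-s_j}}2=0.$$

Thus the relevant sum in (6.2) is almost surely infinite. By Fubini's theorem, there is a fixed sequence of signs for which this holds for almost every seed. □

For nonconvex costs, one decision variable is enough to defeat deterministic algorithms.

**Theorem 6.2.** Let $Y=[-1,1]$ with the usual distance. Fix $\varepsilon\ge0$ and an algorithm.

(i) If $J=\infty$, the algorithm fails to be $\varepsilon$-correct on some simple instance.

(ii) If $K=\infty$, there is a simple instance on which no minimizer $x^\circ$ of $c(x)+\xi x$, for any $|\xi|\le\varepsilon$, satisfies $|x_n-x^\circ|\le\delta_n$ for all $n$.

*Proof.* Put $C=\varepsilon+a_1$ and $b_n=a_n-a_{n+1}$. For a continuous $\psi:\mathbb R\to[0,1]$, define recursively

$$c_1(x)=Cx^2,\qquad c_{n+1}(x)=c_n(x)+\frac{b_n}2\,\psi\Big(\frac{x-x_n}{\delta_n}\Big).$$

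This gives a simple instance. Suppose that a point $x^\circ$ of the forbidden kind exists. In either part it satisfies (5.1), so it is an interior point, because $c(\pm1)\ge C>c(0)+\varepsilon$. Given $N$, take $0<t\le\min\{\delta_N,1-|x^\circ|\}$.

For (i), let $\psi(s)=\min\{1,\max\{0,(s+2)/4\}\}$. All added terms are non-decreasing, and $|x^\circ-x_n|\le\delta_n$. Hence

$$\frac{c(x^\circ)-c(x^\circ-t)}t\ge-2C+\frac18\sum_{n\le N}\frac{b_n}{\delta_n}.$$

For large $N$, this contradicts (5.1).

For (ii), let $\psi(s)=\max\{0,1-s^2/4\}$. For $|s|\le1$, the second difference $\psi(s+u)+\psi(s-u)-2\psi(s)$ equals $-u^2/2$ when both points $s\pm u$ lie in $[-2,2]$, in particular when $|u|\le1$. Otherwise it is at most $1-3/2<0$. Hence

$$\frac{c(x^\circ+t)+c(x^\circ-t)-2c(x^\circ)}{t^2}\le2C-\frac14\sum_{n\le N}\frac{b_n}{\delta_n^2}.$$

This is negative for large $N$, which is impossible at a minimizer of $c(x)+\xi x$. □

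Multiplying a schedule by a large constant makes any convergent series in (1.1) as small as we please. Thus, in each row of the table and for each $0<\varepsilon\le\Lambda$, some constant multiple of the schedule can be met on the whole class with perturbation at most $\varepsilon$ if and only if the corresponding series converges. In the third row, $R$ is held fixed.

**Example 6.3** (Geometric discounting). Let $a_n=\alpha^n$ with $0<\alpha<1$. For a schedule of order $\alpha^nn^\nu$, the series $J$ converges exactly when $\nu>1$, and $L$ converges exactly when $\nu>1/2$. For a schedule of order $\alpha^{n/2}n^\nu$, the series $K$ converges exactly when $\nu>1/2$.

## 7. An application to production control

We take up the production model of [14, section 5], without its requirement of strict convexity. The space of cumulative production plans with maximum rate $M>0$ is the compact set

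$$Y=\{y\in C(\mathbb R^+,\mathbb R):y(0)=0,\ 0\le y(t)-y(s)\le M(t-s)\text{ for }s\le t\}.$$

Cumulative demand $D$ is non-decreasing with $0\le D(t)\le Mt$, and $X=\{y\in Y:y\ge D\}$. We assume that capacity covers demand over long intervals: for some known $t_0\ge0$,

$$D(t)-D(s)\le M(t-s)\qquad\text{whenever }t-s\ge t_0.\tag{7.1}$$

Revenue is the same for all feasible plans, so we omit it. With interest rate $r>0$, the cost is

$$c(y)=\int_0^\infty e^{-rt}\big[p(t)y'(t)+G(t,y(t))\big]\,dt.$$

The unit production cost $p$ is continuous, with $|p|\le C_1$. The function $G$ is measurable in $t$ and continuous in its second argument, and $|G(t,u)|\le C_1e^{\gamma t}$ for $0\le u\le Mt$, where $0\le\gamma<r$. The constants are known. Linear and concave holding costs are allowed, as are the strictly convex ones of [14].

**Theorem 7.1.** Under these hypotheses, for each $0<\varepsilon\le1$ there is an algorithm that computes $x_n$ from the data on $[0,n+t_0]$ and has the following property. For some continuous $\pi$ with $\sup_t|\pi(t)|\le\varepsilon$, the problem with unit production cost $p+\pi$ has a unique optimal plan $x^\circ$, and

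$$\max_{0\le t\le\tau}|x_n(t)-x^\circ(t)|^3\le\frac C\varepsilon\,n^2e^{2r\tau-(r-\gamma)n},\qquad\forall n\ge1,\ \forall\tau>0.$$

Here $C$ depends only on $M,C_1,r$ and $\gamma$.

*Proof.* Let $X_n=\{y\in Y:y\ge D\text{ on }[0,n+t_0]\}$, and let $c_n$ be the cost incurred on $[0,n]$. Then $X_n\downarrow X$. Each $c_n$ is continuous, by dominated convergence and because convergence in $Y$ implies weak* convergence of the derivatives. With $\kappa=r-\gamma$, we have

$$\|c-c_n\|_\infty\le C_1(M+1)e^{-\kappa n}/\kappa.$$

Let $\Phi$ be the inclusion of $Y$ in $H=L^2(\mathbb R^+,e^{-2rt}dt)$. It is continuous and one-to-one, and we may take $R=M/(2r^{3/2})$. Set $\Lambda=\varepsilon\sqrt{2r}$.

Given $y\in X_n$, let $\hat y$ follow $y$ until time $n$ and produce at rate $M$ thereafter. Then $\hat y\ge y\ge D$ on $[0,n+t_0]$. For $t\ge n+t_0$, condition (7.1) gives $\hat y(t)\ge D(n)+M(t-n)\ge D(t)$. Thus $\hat y\in X$. Moreover $c_n(\hat y)=c_n(y)$ and $\rho(y,\hat y)\le Re^{-rn}$. Together with $X\subseteq X_n$, this yields

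$$e_n\le\|c-c_n\|_\infty+\Lambda Re^{-rn}\le C_0e^{-\kappa n},\qquad C_0=\frac{C_1(M+1)}\kappa+R\sqrt{2r}.$$

After the shift in example 2.4, assumptions (1) and (2′) hold with $a_n=3C_0e^{-\kappa n}$.

Take $\delta_n^2=5R\varphi(a_n)/\Lambda$. By (4.1), $10RK\le\Lambda$. Theorem 5.2 provides $\xi$ with $\|\xi\|\le\Lambda$ such that $(P+\ell_\xi)$ has a unique optimum $x^\circ$, and $\rho(x_n,x^\circ)\le\delta_n$ for all $n$. By Fubini's theorem,

$$\ell_\xi(y)=\int_0^\infty e^{-rs}\pi(s)y'(s)\,ds,\qquad\pi(s)=e^{rs}\int_s^\infty\xi(t)e^{-2rt}\,dt.$$

The function $\pi$ is continuous, and the Cauchy–Schwarz inequality gives $|\pi(s)|\le\|\xi\|/\sqrt{2r}\le\varepsilon$.

Finally, $x_n-x^\circ$ vanishes at 0 and is $M$-Lipschitz in time. If its absolute value is $\eta$ at some $t\le\tau$, then integration over $[t-\eta/M,t]$ gives

$$\frac{e^{-2r\tau}\eta^3}{3M}\le\rho(x_n,x^\circ)^2\le\delta_n^2.$$

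Since $\varphi(a_n)=a_n(2+\kappa(n-1))^2$, the stated bound follows. □

For fixed model constants and $0<\delta\le1$, a forecast of length $O(1+\tau+\log(1/\varepsilon)+\log(1/\delta))$ therefore determines $x^\circ$ to within $\delta$ on $[0,\tau]$, however many optimal plans the original problem has.

*Remark.* Some condition such as (7.1) is needed even for strictly convex costs. Take $p\ge0$ and positive holding costs. If $D\equiv0$, the optimal plan is zero. If instead $D=0$ on $[0,t_1)$ and $D(t)=Mt$ afterwards, the only feasible plan is $y(t)=Mt$. The two sets of data agree until the arbitrarily late time $t_1$. The termination claim in [14, section 5] thus also requires an additional hypothesis: the numbers used there control the truncation error of the cost, which need not control the error in optimal value.
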